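# Near-Optimal Discrete Hashing via Similarity Transfer: An Approximation Scheme for Every Code Length and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

Many supervised hashing methods seek $c$-bit codes minimizing $\|UV^T-cS\|_F^2$ for a sign similarity matrix $S$. The problem is NP-hard, and the known relative-error schemes for binary factorization take time at least exponential in $c$. In this article, we show that this dependence can be removed when the codes are free binary variables. For $n$ images and any $c$, our algorithm reads only the similarities to a random transfer set of $\mathrm{poly}(1/\varepsilon)$ images. With probability at least $0.9$, it returns codes within a factor $1+\varepsilon$ of the global optimum, in time $O(nc)+n\,\mathrm{poly}(1/\varepsilon)+2^{\mathrm{poly}(1/\varepsilon)}$. The guarantee covers symmetric and asymmetric codes and a broad class of losses. We also prove that the customary target $cS$ lies exactly on a threshold. For the target $\alpha cS$, the scheme works for every fixed $\alpha\ge1$. For every fixed $0<\alpha<1$, with the code length part of the input, some fixed relative accuracy requires $\Omega(n)$ transfer images and is NP-hard even when all of $S$ is read.

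Additional Key Words and Phrases: Discrete hashing, similarity-transfer, approximation scheme, hardness of approximation

## 1 INTRODUCTION

Supervised hashing represents images by binary words whose Hamming distances reflect semantic similarity. A widely used formulation [1–4] is

$$\min_{U,V}\ \|UV^T-\alpha cS\|_F^2, \tag{1}$$

where $S$ is a sign matrix, the rows of $U$ and $V$ lie in $\{-1,+1\}^c$, and $\alpha=1$.

Deep Uncoupled Discrete Hashing (DUDH), proposed by Wu et al. [1], replaces the full similarity matrix with the similarities to a small random *similarity-transfer set*. Its experiments suggest that little is lost. Its theorem, however, concerns one step of an alternating procedure, and has a factor $2c$ and an additive error. This leaves the basic question open. Can a transfer set of bounded size yield codes that are nearly optimal for the entire problem, in linear time?

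There are two obstacles. Each image has $2^c$ possible codes, so generic algorithms are exponential in $c$. Moreover, sampling naturally produces additive error, which is uninformative when the optimum is small. We overcome both at $\alpha=1$, and show that they cannot be overcome at any smaller positive scale. The contributions are:

- **An approximation scheme for every code length.** A transfer set whose size depends on neither $n$ nor $c$ suffices for relative error $\varepsilon$, with probability $0.9$. For fixed $\varepsilon$, the running time is linear in the output size (Theorem 3.3).
- **A threshold for similarity transfer.** For every fixed $0<\alpha<1$, there are instances with long codes on which a fixed relative accuracy requires a constant fraction of the images (Theorem 4.1).
- **The same threshold for computation.** For every fixed $0<\alpha<1$, Problem (1) is APX-hard when $c$ is part of the input (Theorem 4.2).

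These results concern the discrete training objective. They do not cover fitting a network to the codes, or retrieval metrics such as mean average precision. The polynomials in $1/\varepsilon$ have large degree, and we make no claim of practical speed.

Section 2 reviews earlier work. Section 3 presents the scheme, Section 4 gives the lower bounds, and Section 5 concludes. Proofs are in the appendix.

## 2 RELATED WORKS

**Discrete hashing.** KSH [2] fits code inner products to $cS$. COSDISH [3] samples columns of $S$ and gives approximation guarantees for subproblems. ADSH [4] and DUDH [1] use asymmetric codes, whose power was studied by Neyshabur et al. [5]. Cakir et al. [6] analyze a greedy construction with weighted bits. To our knowledge, none of these works gives a $(1+\varepsilon)$ guarantee against the best $c$-bit solution.

**Approximation schemes.** For $c=1$, Problem (1) is the Gale–Berlekamp game. It is NP-hard [7] and has a linear-time approximation scheme due to Karpinski and Schudy [8]. This is the closest earlier result, and we follow its strategy of treating small and large optima separately. Schemes for related binary factorization problems [9–11] take time at least exponential in the rank.

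Our additive step adapts the sampling argument of Goldreich et al. [12], and shortens codes by Maurey's sampling argument [13]. Optimal sample sizes for additive estimation of Max-Cut and related problems were obtained recently [14, 15]. Those results do not give relative error for Problem (1).

**Hardness.** Membership in correlation polytopes is NP-complete [16]. We need a constant relative gap for targets whose entries are all $\pm\alpha$. Our reduction starts from Håstad's theorem [17] and expander replacement [18]. It hides the witness by splitting variables into random shares, as in private circuits [19].

## 3 SIMILARITY-TRANSFER APPROXIMATION SCHEME

### 3.1 Problem Definition

We are given $S\in\{\pm1\}^{n\times n}$, not necessarily symmetric, and probability vectors $\mu,\nu$ that weight its rows and columns. For codes $b_1,\dots,b_n\in\{\pm1\}^c$, define

$$J(b)=\sum_{i,j}\mu_i\nu_j\,\phi_{S_{ij}}(z_{ij}),\qquad z_{ij}=\langle b_i,b_j\rangle/c. \tag{2}$$

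Let OPT be the minimum of $J$. Put $w_i=\mu_i+\nu_i$ and $\pi_i=\mu_i/w_i$, ignoring images of weight zero.

We call the loss **admissible** if, for constants $\Lambda,p\ge1$, the functions $\phi_{\pm1}:[-1,1]\to[0,1]$ are $\Lambda$-Lipschitz and satisfy

$$\phi_s(s)=0,\qquad \phi_s(z)\ge |z-s|^p/\Lambda .$$

Rescaling a loss or adding a nonnegative constant preserves a relative guarantee. Up to these operations, admissible losses include $(z-\alpha s)^2$ for every $\alpha\ge1$, the absolute loss, and the logistic loss with a fixed slope. Similar and dissimilar pairs may also receive different fixed positive weights.

Equation (2) includes three standard problems.

- Taking $\mu=\nu$ gives symmetric hashing.
- Taking uniform weights on disjoint supports gives Problem (1).
- It includes the DUDH loss [1, Equation (6)] when network outputs are replaced by free binary codes. A query image then contributes $\ell(v)+\lambda\ell(u)+\gamma\|u-v\|^2$, which has a minimizer with $u=v$. Thus query rows simply have weight $1+\lambda$.

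A **transfer set** is a list of images, each drawn independently from $\mu$ or from $\nu$. The algorithm reads only the corresponding rows and columns of $S$. Arithmetic operations and loss evaluations have unit cost. Constants in this section and Appendix A depend only on $\Lambda$ and $p$.

### 3.2 Framework Overview

If OPT is small, almost all optimal codes are close to one word or its negative. We show that the remaining images then interact negligibly, even relative to OPT. Each image needs to choose only how many bits to flip, which leaves $c+1$ options.

If OPT is large, additive error suffices. In that case, the codes can be shortened to a length independent of $c$.

### 3.3 Low-Loss Step

Assume $\varepsilon\le1/20$, and put $\tau=\varepsilon^p$ and $k=\lceil(\varepsilon\tau)^{-3}\rceil$. Draw $i_0,\dots,i_k\sim\mu$ and $j_0,\dots,j_k\sim\nu$. For $1\le r\le k$, assign the signs

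$$\hat\sigma(j_r)=S_{i_0j_r},\qquad \hat\sigma(i_r)=S_{i_rj_0}S_{i_0j_0}.$$

For each image $i$, define a distribution $\hat P_i$ on pairs $(s,\sigma)\in\{\pm1\}^2$ as follows. Choose $r\in\{1,\dots,k\}$ uniformly. Take $(S_{ij_r},\hat\sigma(j_r))$ with probability $\pi_i$, and $(S_{i_ri},\hat\sigma(i_r))$ otherwise. Then select $m_i$ by two rules.

1. If $\hat P_i(s\sigma\ne m)\le3\tau$ for some $m\in\{\pm1\}$, set $m_i=m$.
2. Otherwise, minimize $\mathbb E_{\hat P_i}\phi_s(m\sigma)$ over the grid $m\in\{-1,-1+2/c,\dots,1\}$.

The first $c(1+m_i)/2$ bits of $b_i$ are $+1$, and the rest are $-1$.

**Lemma 3.1.** *There is a constant $\kappa>0$ with the following property. Put $\delta_0=\kappa\varepsilon^{p^2+2p}$. If $\mathrm{OPT}\le\delta_0$, then $J(b)\le(1+O(\varepsilon))\mathrm{OPT}$ with probability at least $0.98$.*

### 3.4 Additive Step

Fix an accuracy $\xi\in(0,1)$. Use the working length $c'=\lceil\xi^{-2}\rceil$ if $c\ge\lceil\xi^{-2}\rceil/\xi$, and $c'=c$ otherwise.

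Call $i$ *heavy* if $w_i>\xi$. Split the other images into $O(1/\xi)$ groups, each of weight at most $2\xi$. For each group, draw a separate sample of $\lceil c'/\xi^2\rceil$ images from each of $\mu$ and $\nu$.

A *guess* assigns a $c'$-bit word to every heavy image and every sample position. It determines all codes. Heavy images take their guessed words. Any other image $i$ takes the first word minimizing its average loss against its group's sample. Here its row and column losses are weighted by $\pi_i$ and $1-\pi_i$, with $\pi_i$ rounded to a multiple of $\xi$.

There are $2^{\mathrm{poly}(1/\xi)}$ guesses. Evaluate them on $\mathrm{poly}(1/\xi)$ fresh pairs from $\mu\otimes\nu$ and keep the best. Repeat each resulting word $\lfloor c/c'\rfloor$ times, and pad it with $+1$ to length $c$.

**Lemma 3.2.** *With probability at least $0.98$, these codes satisfy $J(b)\le\mathrm{OPT}+O(\xi)$.*

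### 3.5 Optimization

> **ALGORITHM 1: The similarity-transfer scheme**
>
> 1. Run the low-loss step.
> 2. Estimate the loss of its output to within $\delta_0/8$, using $O(\delta_0^{-2})$ fresh pairs.
> 3. If the estimate is at most $\delta_0/2$, return those codes.
> 4. Otherwise, return the output of the additive step with $\xi=\varepsilon\delta_0$.

**Theorem 3.3.** *Fix an admissible loss. For all $S,\mu,\nu,c$ and $\varepsilon\in(0,1)$, Algorithm 1, with $\varepsilon$ rescaled by a constant, returns codes satisfying*

$$J(b)\le(1+\varepsilon)\mathrm{OPT}$$

*with probability at least $0.9$. Its transfer set has size $\mathrm{poly}(1/\varepsilon)$, and its running time is*

$$O(nc)+n\,\mathrm{poly}(1/\varepsilon)+2^{\mathrm{poly}(1/\varepsilon)}.$$

### 3.6 Analysis of Computational Complexity

The low-loss step takes $O(k+c)$ time per image, since $\hat P_i$ has four atoms.

In the additive step, guesses are evaluated only on sampled images. For the winning guess, the code of a non-heavy image depends only on its group, its rounded $\pi_i$, and its similarities to that group's sample. We tabulate this rule in $2^{\mathrm{poly}(1/\xi)}$ time and perform one lookup per image. This proves the time bound.

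The term $nc$ is the size of the output. Polynomial dependence on $1/\varepsilon$ is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$, because exact optimization is already NP-hard for $c=1$ [7].

## 4 SMALLER TARGET SCALES

We now consider Problem (1) with a fixed $\alpha\in(0,1)$, normalized as

$$F(U,V)=\|UV^T/c-\alpha S\|_F^2.$$

### 4.1 Size of the Similarity-Transfer Set

**Theorem 4.1.** *Let $c=n^2$. There is a distribution on $n\times n$ sign matrices, each satisfying*

$$\min F\le n\max(3\alpha-1,0)^2+1,$$

*with the following property. Any algorithm that reads at most $t\le n-2$ rows and columns, even adaptively, returns codes with*

$$F\ge4\alpha^2(n-t-25)$$

*with probability at least $0.9$.*

Since $\max(3\alpha-1,0)<2\alpha$, some fixed relative accuracy requires $t=\Omega(n)$.

### 4.2 Hardness of Approximation

**Theorem 4.2.** *For every fixed $\alpha\in(0,1)$, there is $\varepsilon_\alpha>0$ such that approximating $\min F$ within a factor $1+\varepsilon_\alpha$ is NP-hard. The input consists of $S$ and of $c$ in unary.*

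**Corollary 4.3.** *Fix $\alpha>0$, and let $c$ be part of the input. Problem (1) admits $(1+\varepsilon)$-approximation for every $\varepsilon>0$, with probability $0.9$, from a transfer set whose size depends only on $\varepsilon$, if and only if $\alpha\ge1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the same condition characterizes the existence of a randomized polynomial-time approximation scheme.*

## 5 CONCLUSIONS

At the customary target scale, a bounded transfer set suffices to optimize the entire discrete hashing objective to any fixed relative accuracy, in linear time and at every code length. At each smaller positive scale, both the sampling guarantee and the approximation scheme fail for long codes. The optimal dependence on $\varepsilon$ remains open, as does a comparable guarantee for codes produced by a restricted class of networks.

## APPENDIX

## A PROOF OF THEOREM 3.3

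### A.1 Changing Several Codes

Given codes $b$ and a word $u$, define

$$F_i(u;b)=\pi_i\,\mathbb E_{j\sim\nu}\,\phi_{S_{ij}}(\langle u,b_j\rangle/c)+(1-\pi_i)\,\mathbb E_{j\sim\mu}\,\phi_{S_{ji}}(\langle u,b_j\rangle/c).$$

If $b$ and $b'$ agree outside a set $H$, then

$$\Big|J(b')-J(b)-\sum_{i\in H}w_i\big(F_i(b_i';b)-F_i(b_i;b)\big)\Big|\le w(H)^2. \tag{3}$$

Indeed, the sum accounts exactly for each pair with at most one endpoint in $H$. Every other pair, including a diagonal pair, contributes an error of at most $2\mu_i\nu_j$. These errors total at most $2\mu(H)\nu(H)\le w(H)^2$.

### A.2 Proof of Lemma 3.1

**Structure of an optimum.** Let $b^*$ be optimal, with normalized inner products $z_{ij}$. Put $\delta=\mathrm{OPT}$ and $\zeta=(\Lambda\delta)^{1/p}$. Admissibility and Jensen's inequality give $\mathbb E|z_{ij}-S_{ij}|\le\zeta$.

Choose a column $j^*$ with $\mathbb E_{i\sim\mu}|z_{ij^*}-S_{ij^*}|\le\zeta$, and put $g=b^*_{j^*}$. Let $\sigma_i g$ be the nearer of $\pm g$ to $b_i^*$. Let $a_i$ be their Hamming distance divided by $c$. The triangle inequality gives $|z_{ij}|\le1-2|a_i-a_j|$, so

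$$|z_{ij}-S_{ij}|\ge2|a_i-a_j|. \tag{4}$$

Taking $j=j^*$ gives $\mathbb E_\mu a\le\zeta/2$. Averaging (4) over both indices then gives $\mathbb E_\nu a\le\zeta$.

For $\theta\ge4\zeta$, let $H_\theta=\{i:a_i>\theta\}$. Under both $\mu$ and $\nu$, at least half the mass has $a_j\le\theta/2$. By (4), a member of $H_\theta$ pays at least $\theta^p/\Lambda$ against each such image. Hence

$$w(H_\theta)\le4\Lambda\delta\theta^{-p}. \tag{5}$$

For small $\kappa$, this applies to both $\theta=\varepsilon$ and $\theta=1/8$.

Call a pair *discordant* if $S_{ij}\ne\sigma_i\sigma_j$, and let $e$ be the $\mu\otimes\nu$ mass of these pairs. A discordant pair with both endpoints outside $H_{1/8}$ has $|z_{ij}-S_{ij}|\ge3/2$. Therefore

$$e\le w(H_{1/8})+\Lambda\delta=O(\delta). \tag{6}$$

**A lower bound on OPT.** Put $b_i^\circ=\sigma_i g$. Define a distribution $P_i$ by taking $(S_{ij},\sigma_j)$ with $j\sim\nu$ with probability $\pi_i$, and $(S_{ji},\sigma_j)$ with $j\sim\mu$ otherwise. Set

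$$f_i(m)=\mathbb E_{P_i}\phi_s(m\sigma),\qquad \eta_i=P_i(s\sigma\ne\sigma_i),\qquad G_i=f_i(\sigma_i)-\min_m f_i(m),$$

where $m$ ranges over the grid of Section 3.3. Then $G_i\ge0$ and $\sum_iw_i\eta_i=2e$. Moreover, $F_i(u;b^\circ)=f_i(\langle u,g\rangle/c)$.

Let $b^\dagger$ equal $b^*$ on $H_\varepsilon$ and $b^\circ$ elsewhere. Compare the losses of $b^*$ and $b^\dagger$ on a pair.

- If both endpoints lie outside $H_\varepsilon$, the loss increases only if the pair is discordant, and then by at most $4\Lambda\varepsilon$.
- If exactly one endpoint $j$ lies outside $H_\varepsilon$, the increase is at most $2\Lambda a_j$.
- Otherwise, the loss is unchanged.

Thus $J(b^\dagger)\le\delta+4\Lambda\varepsilon e+2\Lambda\zeta w(H_\varepsilon)$. Apply (3) to $b^\circ$ and $b^\dagger$, and use (5), (6) and $\delta\le\delta_0$. This yields

$$J(b^\circ)-\sum_iw_iG_i\le\delta+O(\varepsilon\delta). \tag{7}$$

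**Sampling errors.** Replace $g$ by $-g$ if necessary so that $\sigma_{i_0}=1$. The quantities $e,\eta_i,G_i$ and $J(b^\circ)$ are unaffected.

Each $\hat\sigma(j_r)$ differs from $\sigma_{j_r}$ with probability at most $e$. Each $\hat\sigma(i_r)$ differs from $\sigma_{i_r}$ with probability at most $2e$. By Markov's inequality, both samples contain at most an $\varepsilon\tau$ fraction of wrong signs, except with probability $3e/(\varepsilon\tau)$. This probability is at most $0.01$ for small $\kappa$.

Define $\tilde P_i$ like $\hat P_i$, but using the true signs. On the preceding event, $d_{\rm TV}(\hat P_i,\tilde P_i)\le\varepsilon\tau$ for every $i$. Say that $i$ *fails* if either

- $\eta_i\le\tau$ and $\tilde P_i(s\sigma\ne\sigma_i)>2\tau$; or
- $\eta_i>\tau$ and $d_{\rm TV}(\tilde P_i,P_i)>\varepsilon\tau$.

For any event $A$, the estimate $\tilde P_i(A)$ has mean $P_i(A)$ and variance at most $P_i(A)/k$. The failure probability is therefore at most $\eta_i/(k\tau^2)$ in the first case and $1/(k\varepsilon^2\tau^2)$ in the second. Both bounds are at most $\varepsilon\eta_i$.

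Hence, with probability at least $0.99$, the failed images have total weight at most $200\varepsilon e$. Assume this event and the sign event from now on.

**Loss of the output.** We claim that each image that does not fail satisfies

$$f_i(m_i)-\min_m f_i(m)=O(\varepsilon\eta_i). \tag{8}$$

If $\eta_i\le\tau$, Rule 1 selects $\sigma_i$. In general, there are three cases.

1. *Rule 1 selects $\sigma_i$.* Then $\eta_i\le4\tau$. A minimizer $m$ of $f_i$ satisfies
$$(1-\eta_i)|m-\sigma_i|^p/\Lambda\le f_i(m)\le f_i(\sigma_i)\le\eta_i,$$
so $|m-\sigma_i|=O(\varepsilon)$. Only discordant pairs can improve when $\sigma_i$ is replaced by $m$. Thus $G_i\le\Lambda|m-\sigma_i|\eta_i=O(\varepsilon\eta_i)$.
2. *Rule 1 selects $-\sigma_i$.* Then $\eta_i\ge1-4\tau$, and $f_i(m_i)\le4\tau=O(\varepsilon\eta_i)$.
3. *Rule 2 is used.* Then $\eta_i>\tau$, and all estimates of $f_i$ are accurate to $2\varepsilon\tau$. The left side of (8) is at most $4\varepsilon\tau\le4\varepsilon\eta_i$.

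This proves (8). Including the failed images, we obtain

$$\sum_iw_i\big(f_i(m_i)-\min_m f_i(m)\big)=O(\varepsilon\delta).$$

The set $H=\{i:m_i\ne\sigma_i\}$ has weight at most $200\varepsilon e+2e/\tau$, so $w(H)^2=O(\varepsilon\delta)$.

Neither $J(b^\circ)$ nor $f_i$ changes when $g$ is replaced by the all-ones word. After that replacement, the output agrees with $b^\circ$ outside $H$. Equations (3) and (7) now give

$$J(b)\le J(b^\circ)-\sum_iw_iG_i+O(\varepsilon\delta)\le\delta+O(\varepsilon\delta).\qquad\square$$

### A.3 Proof of Lemma 3.2

Suppose $c'\ne c$. Sampling $c'$ bit positions independently from an optimal solution changes each $z_{ij}$ by at most $\xi$ in expectation. Conversely, repetition and padding change normalized inner products by at most $2c'/c\le2\xi$. It therefore suffices to obtain error $O(\xi)$ at length $c'$.

Let $b^0$ be optimal at that length, and denote the groups by $H_1,\dots,H_R$. Construct $b^r$ from $b^{r-1}$ by applying the rule of Section 3.4 to $H_r$, with that group's sample labeled according to $b^{r-1}$.

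The sample is independent of $b^{r-1}$. Hoeffding's inequality and a union bound over $2^{c'}$ words show that, for each $i\in H_r$, the expected maximum error in estimating $F_i(\cdot\,;b^{r-1})$ is $O(\xi)$. This includes the rounding of $\pi_i$. By (3),

$$\mathbb E[J(b^r)-J(b^{r-1})]\le O(\xi)w(H_r)+w(H_r)^2=O(\xi)w(H_r).$$

Summing gives $\mathbb E[J(b^R)-J(b^0)]=O(\xi)$. This difference is nonnegative, so it is $O(\xi)$ with probability $0.99$.

The codes $b^R$ are produced by one of the guesses. With probability $0.99$, the fresh pairs estimate the losses of all guesses to within $\xi$, again by Hoeffding's inequality. The selected guess therefore has error $O(\xi)$. $\square$

### A.4 Combining the Steps

With probability at least $0.9$, the estimate in Algorithm 1 is accurate and the conclusions of both lemmas hold whenever applicable.

If the algorithm stops at Step 3, then $\mathrm{OPT}\le5\delta_0/8$, and Lemma 3.1 applies.

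Otherwise, $\mathrm{OPT}>\delta_0/8$. Indeed, for sufficiently small $\varepsilon$, a smaller optimum would give a low-loss solution of cost at most $\delta_0/4$, which would pass the test. The additive error $O(\varepsilon\delta_0)$ is thus $O(\varepsilon)\mathrm{OPT}$. Rescaling $\varepsilon$ completes the proof. $\square$

## B PROOF OF THEOREM 4.1

Write $\beta=1-\alpha$, and let $\mathbf J$ denote an all-ones matrix. Let $\mathcal L$ be the convex hull of the matrices $xy^T$, where $x,y$ are sign vectors.

For $M\in\mathcal L$ with $K$ entries and any matrix $A$ of the same shape, there are $c$-bit codes with

$$\|UV^T/c-A\|_F^2\le\|M-A\|_F^2+K/c. \tag{9}$$

To see this, average $c$ independent samples from a distribution representing $M$. Each entry has the correct mean and variance at most $1/c$.

Take $S=2P-\mathbf J$, where $P$ is a uniformly random permutation matrix. Put $\beta'=\min(\beta,2\alpha)$, and consider the following mixture.

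- With probability $\alpha$, take $x=\mathbf1$ and $y=-\mathbf1$.
- With probability $\beta'$, take $x$ uniform and $y=P^Tx$.
- Otherwise, take $x$ and $y$ independent and uniform.

Its mean is $-\alpha\mathbf J+\beta'P$. Equation (9) gives the stated upper bound on $\min F$.

Now condition on everything the algorithm reads and on its randomness. The undiscovered part of $P$ is a uniform permutation on $n'\ge n-t$ rows and columns. On this submatrix, put $X=UV^T/c+\alpha\mathbf J$ and $Y=\langle X,P\rangle$. The loss there is

$$4\alpha^2n'-4\alpha Y+\|X\|_F^2.$$

Also,

$$\mathbb EY^2\le\frac{\|X\|_F^2}{n'}+\frac{(\sum_{i,j}|X_{ij}|)^2}{n'(n'-1)}\le\frac52\|X\|_F^2.$$

Thus $Y\le5\|X\|_F$ with probability at least $0.9$. Minimizing over $\|X\|_F$ shows that the loss is then at least $4\alpha^2(n'-25)$. $\square$

## C PROOF OF THEOREM 4.2

Constants in this appendix may depend on $\alpha$, but not on the completeness parameter $\eta$.

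### C.1 Parity Constraints with Uncorrelated Solutions

**Lemma C.1.** *There are constants $B,\gamma>0$ such that the following holds for every $\eta>0$. Consider systems of $N$ constraints, each requiring the product of four distinct signs to be $-1$. Every variable occurs between $1$ and $B$ times. It is NP-hard to distinguish these cases:*

- **Yes:** *A random sign vector $z$, with $\mathbb Ez_uz_v=0$ for $u\ne v$, always satisfies every constraint outside a fixed set of at most $\eta N$ constraints.*
- **No:** *Every assignment violates at least $\gamma N$ constraints.*

*Proof.* Håstad [17] proved that, for every small $\eta>0$, it is NP-hard to distinguish systems of three-variable parity equations with satisfiable fraction at least $1-\eta$ from those with satisfiable fraction at most $1/2+\eta$.

Give each occurrence its own variable. Join the copies of each original variable by equality equations along a bounded-degree graph of edge expansion at least one [18]. The number of equations grows by a constant factor. Replacing the copies by their majority never increases the number of violations. We obtain bounded-occurrence equations of arity two or three, with completeness at least $1-\eta$ and a constant violated fraction in the No case.

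Represent each variable $\xi_v$ as a product of four *shares*. Split those shares into two pairs $P_v,P_v'$. For an equation $\xi_{v_1}\cdots\xi_{v_d}=+1$, form the cyclic list

$$P_{v_1},\dots,P_{v_d},P'_{v_1},\dots,P'_{v_d}.$$

For right-hand side $-1$, introduce private variables $r,r',r''$ and use

$$P_{v_1},\dots,P_{v_d},\{r,r'\},P'_{v_1},\dots,P'_{v_d},\{r',r''\},\{r,r''\}.$$

In both cases, the list has length $\ell\le9$, and $(-1)^\ell$ equals the right-hand side.

Introduce private variables $p_0,\dots,p_{\ell-1}$, with $p_\ell=p_0$. Require the product of $p_{l-1}$, $p_l$ and the $l$th pair to be $-1$. Multiplying these constraints recovers the original equation. This proves the No property, and all occurrences remain bounded.

In the Yes case, fix a good assignment $\xi$. Choose three shares of each variable uniformly, and use the fourth to obtain product $\xi_v$. Choose each $p_0$ and all $r$-variables uniformly. Determine the other $p_l$ from the first $\ell-1$ constraints of their list. Only the last constraint of a violated equation can fail.

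Every variable is, up to sign, a product of the independent signs just chosen. Two variables are uncorrelated unless these products coincide. This could happen only for two variables $p_l,p_{l'}$ in the same list.

Such a coincidence would give a nonempty proper arc containing both or neither of each $P_v,P_v'$, and all or none of the $r$-pairs. Its complementary arc would have the same property. Without $r$-pairs, the arc would be invariant under a half-turn, which is impossible. With $r$-pairs, one of the two arcs would contain none of them. It would then lie entirely among the unprimed pairs or entirely among the primed pairs, which is also impossible. $\square$

Taking disjoint copies, we may assume that $N$ exceeds any prescribed constant.

### C.2 A Real Target Matrix

Let $O_4=\mathbf J/2-I$, of order four. It is symmetric and orthogonal, fixes $\mathbf1$, and negates vectors orthogonal to $\mathbf1$.

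Let $g_4=\mathbf1$ with probability $1/2$. Otherwise, choose $g_4$ uniformly among

$$(1,1,-1,-1),\quad(1,-1,1,-1),\quad(1,-1,-1,1).$$

Then $O_4g_4$ is a sign vector and $\mathbb E(O_4g_4)g_4^T=\frac23(\mathbf J-I)$.

Choose $r\ge1$ with $(2/3)^r\le2\alpha$, and put $h=4^r$. Let $O=O_4^{\otimes r}$, and let $g$ be the tensor product of $r$ independent copies of $g_4$. Both $g$ and $Og$ are sign vectors. The matrix $\Gamma=\mathbb E(Og)g^T$ has entries in $\{0,(2/3)^r\}$, and

$$\langle O,\Gamma\rangle=\langle O,\mathbf J\rangle=h. \tag{10}$$

Given a system from Lemma C.1, form a matrix $C$. Its columns are indexed by variables, and its rows by variables and constraints. Set $C_{vv}=1$, set $C_{ev}=1/2$ for $v\in e$, and set all other entries to zero. Define

$$T=-\alpha\mathbf J+\beta\,C\otimes\Gamma .$$

All entries of $T$ lie in $[-\alpha,\alpha]$. At most $8h^2N$ entries differ from $-\alpha$.

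**Lemma C.2.** *In the Yes case, $\mathrm{dist}_F(T,\mathcal L)^2\le\eta h^2N$. In the No case, for sufficiently large $N$, it exceeds $\varepsilon_0N$, where $\varepsilon_0>0$ is constant.*

*Proof.* Write $x_{v,i}$ and $q_{e,i}$ for the row signs and $y_{v,i}$ for the column signs, where $i\in[h]$.

**Yes case.** For a constraint outside the exceptional set, $q_e=\frac12\sum_{v\in e}z_v$ is a sign. For an exceptional constraint, let $q_e$ be an independent uniform sign.

With probability $\alpha$, set all row signs to $+1$ and all column signs to $-1$. Otherwise, draw $g$ independently and set

$$x_{v,i}=z_v(Og)_i,\qquad q_{e,i}=q_e(Og)_i,\qquad y_{v,i}=z_vg_i.$$

Since the $z_v$ are pairwise uncorrelated, the mean matrix equals $T$ outside the exceptional constraint rows. Each exceptional constraint contributes at most $h^2$ to the squared distance.

**No case.** Fix arbitrary signs $x,q,y$, and put $\tilde y_v=Oy_v$. Let $\langle\cdot\rangle$ denote the average over a uniform constraint $e$, a uniform ordered pair of distinct $u,v\in e$, and a uniform $i\in[h]$. We suppress the index $i$.

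Put $\bar x=\langle x_v\rangle$, $\bar q=\langle q_e\rangle$ and $\bar y=\langle y_v\rangle=\langle\tilde y_v\rangle$. Define

$$A_1=\langle x_v\tilde y_v\rangle,\quad A_2=\langle x_u\tilde y_v\rangle,\quad A_3=\langle q_e\tilde y_v\rangle,\quad A_4=\bar x\bar y,\quad A_5=\bar q\bar y.$$

These are linear functionals of the rank-one sign matrix, and so extend linearly to all matrices. Bounded occurrence implies that each has a coefficient matrix of Frobenius norm $O(N^{-1/2})$. By (10), their values at $T$ are

$$\beta-\alpha,\quad-\alpha,\quad\beta/2-\alpha,\quad-\alpha+O(1/N),\quad-\alpha+O(1/N). \tag{11}$$

Center the variables by writing $x'=x-\bar x$, $q'=q-\bar q$ and $y'=\tilde y-\bar y$. Set

$$\Delta=\langle(x_v'-y_v')^2\rangle+(\bar x+\bar y)^2,\qquad
R=\Big\langle\Big(q_e'-\frac12\sum_{a\in e}y_a'\Big)^2\Big\rangle+(\bar q+\bar y)^2.$$

Orthogonality of $O$ gives $\langle\tilde y_v^2\rangle=1$. Expanding the squares, we obtain

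$$\Delta=2-2A_1+4A_4,\qquad R=2+6A_5-4A_3+3\langle y_u'y_v'\rangle .$$

By Cauchy–Schwarz, $\langle y_u'y_v'\rangle\le A_2-A_4+\sqrt\Delta$. Thus

$$R\le2+6A_5-4A_3+3(A_2-A_4)+3\sqrt\Delta. \tag{12}$$

Suppose that $M\in\mathcal L$ satisfies $\|M-T\|_F^2\le\varepsilon_0N$. Take expectations over a distribution representing $M$. By (11), the affine expression for $\Delta$ and the affine part of (12) are both $O(1/N)$ at $T$. Consequently, for some $\omega=O(\sqrt{\varepsilon_0}+1/N)$,

$$\mathbb E\Delta\le\omega,\qquad \mathbb ER\le\omega+3\sqrt\omega,\qquad \mathbb E(1+A_4)\ge\beta-\omega. \tag{13}$$

Now consider

$$\rho_e=q_e-\frac12\sum_{a\in e}x_a+\bar x
=\Big(q_e'-\frac12\sum_{a\in e}y_a'\Big)+\frac12\sum_{a\in e}(y_a'-x_a')+(\bar q-\bar x).$$

The triangle inequality gives $\langle\rho_e^2\rangle^{1/2}\le2\sqrt R+3\sqrt\Delta$.

For each $i$, the assignment $(x_{v,i})_v$ violates at least a $\gamma$ fraction of the constraints. On a violated constraint, $\frac12\sum_{a\in e}x_a$ is even and $q_e$ is odd. Hence $|\rho_e|\ge1-|\bar x|$ there, and

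$$\sqrt\gamma\,(1-|\bar x|)\le2\sqrt R+3\sqrt\Delta.$$

Finally,

$$1+A_4=1-\bar x^2+\bar x(\bar x+\bar y)\le2(1-|\bar x|)+\sqrt\Delta.$$

Taking expectations and using (13) gives $\beta=O(\omega^{1/4})$. This is a contradiction when $\varepsilon_0$ is sufficiently small and $N$ is sufficiently large. $\square$

### C.3 Replacing Real Entries by Signs

Fix a small $\theta>0$. Replace each entry $T_{ab}$ by a $D\times D$ sign block. If $T_{ab}=-\alpha$, use the all-negative block. Otherwise, use a block $Q$ satisfying

$$\big|x^T\big(Q-(T_{ab}/\alpha)\mathbf J\big)y\big|\le\theta D^2$$

for all sign vectors $x,y$. Such blocks exist for a constant $D=O(\theta^{-2})$: choose independent entries with mean $T_{ab}/\alpha$, and apply Hoeffding's inequality and a union bound over $4^D$ pairs. Only two such blocks are needed, so they can be built into the reduction.

Let $S$ be the resulting matrix, and let $c$ be the number of entries of $T$. Put

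$$F_0=\sum_{a,b}(\alpha^2-T_{ab}^2)\le8h^2N.$$

For any codes, let $\bar M$ be the matrix of block averages of $UV^T/c$. It belongs to $\mathcal L$, because block averages of sign vectors lie in the cube $[-1,1]^*$. Expanding the square in each block and applying Jensen's inequality gives

$$F(U,V)/D^2\ge F_0+\|\bar M-T\|_F^2-16\theta h^2N.$$

For codes that are constant on blocks, the reverse inequality holds with $+16\theta h^2N$ as the last term. Lemma C.2 and Equation (9) therefore give

$$\begin{aligned}
\text{Yes:}\quad&\min F/D^2\le F_0+\eta h^2N+1+16\theta h^2N,\\
\text{No:}\quad&\min F/D^2\ge F_0+\varepsilon_0N-16\theta h^2N.
\end{aligned}$$

Choose $\eta$ and $\theta$ sufficiently small. For large $N$, the two bounds differ by at least $\varepsilon_0N/2$, while both are $O(N)$. This is a constant relative gap. The reduction takes polynomial time, including writing $c$ in unary. $\square$
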